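# Agreeing Without Talking: Square-Root Nash Regret for Decentralized Learners in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown general-sum Markov game in which each player sees only the states and her own actions and rewards. The players have no communication channel and no shared randomness. Earlier finite-sample guarantees in this model reach only correlated equilibria, or require structure such as a potential or zero-sum payoffs. We give an algorithm, PACT (Planning over A Common Table), whose Nash regret over $T$ episodes is $\tilde O(\sqrt T)$ in every finite episodic Markov game, with a coefficient polynomial in the size of the game. The exponent of $T$ is optimal. The proof reduces decentralized equilibrium learning to single-agent decision making. It also covers low-rank Markov games, with no dependence on the number of states, and extensive-form games with imperfect information. The result is statistical: PACT is not computationally efficient.

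## 1 INTRODUCTION

The Markov game (Shapley, 1953) is the basic model of multi-agent reinforcement learning. There are $n$ players, and an episode has $H$ steps. Step $h$ has its own state set $\mathcal S_h$ of size at most $S$, and the initial and terminal states are fixed. Each player has at most $K$ actions, and $A$ denotes the number of joint actions.

When the joint action $a$ is taken in state $s$, the next state is drawn from an unknown distribution depending on $(s,a)$. Independently of that draw, player $i$ receives a random reward in $[0,1]$ with unknown mean $u_i(s,a)$. Rewards of different players may be correlated.

We study the *decentralized* version of the learning problem. Before episode $t$, player $i$ chooses a Markov policy $x_i^t$ from her own history, and she executes it with private coins. She never sees the actions, rewards or policies of anyone else. The players may adopt a common learning rule in advance, but they exchange no messages and share no random seed.

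Let $V_i(x)$ be the expected total reward of player $i$ under the profile $x$. Performance is measured by the *Nash regret*
$$
\mathcal R_T=\sum_{t=1}^T\max_{i}\operatorname{Gap}_i(x^t),\qquad 
\operatorname{Gap}_i(x)=\max_{x_i'}V_i(x_i',x_{-i})-V_i(x). \tag{1}
$$
Against Markov opponents a Markov best response is optimal, so (1) also accounts for history-dependent deviations. Every episode is charged, including those spent exploring.

A central controller can learn Nash equilibria at the $\sqrt T$ rate (Liu et al., 2021). Foster, Foster, Golowich and Rakhlin (2023) developed a general theory of such centralized learning. They noted that decentralized algorithms might need more samples, and left that question for future work.

We show that decentralized players attain the $\sqrt T$ rate as well. In tabular games this needs no assumption on payoffs, reachability or genericity. More generally, we bound the Nash regret in terms of the single-agent problems that the players face separately.

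## 2 RELATED WORK

Learning Nash equilibria from one's own payoffs goes back to regret testing (Foster and Young, 2006; Germano and Lugosi, 2007). These rules search at random over mixed strategies in normal-form games, and their known time bounds are exponential in the number of actions.

For general-sum Markov games, the centralized algorithm of Liu et al. (2021) finds an $\epsilon$-Nash equilibrium in $\tilde O(H^4S^2A/\epsilon^2)$ episodes. Decentralized methods (Jin et al., 2021; Song et al., 2022; Daskalakis et al., 2023) avoid the factor $A$. However, they return correlated or coarse correlated equilibria, which are executed with shared randomness.

Decentralized Nash rates are known in special classes. Dong et al. (2024) obtain Nash regret $O(T^{4/5})$ in Markov potential games, with a distribution-mismatch factor, and Etesami (2026) treats Markov $\alpha$-potential games. Cai et al. (2023) give polynomial rates for two-player zero-sum games. Fiegel et al. (2025) study zero-sum matrix games under a criterion imposed on every single round. Their lower bound assumes that one player's sampled actions are never observed, whereas our players remember their own actions. We know of no earlier polynomial Nash guarantee for decentralized players in arbitrary Markov games. Table 1 summarizes the comparison.

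**Table 1: Comparison of Guarantees**

| Work | Markov games | Learning | Guarantee |
|---|---|---|---|
| Liu et al. (2021) | General-sum | Centralized | Nash, $\epsilon^{-2}$ episodes |
| Jin et al. (2021) | General-sum | Decentralized | Correlated, $\epsilon^{-2}$ episodes |
| Dong et al. (2024) | Potential | Decentralized | Nash regret $T^{4/5}$ |
| This paper | General-sum | Decentralized | Nash regret $\sqrt T$ |

Several of our ingredients are known:

- Solving for the behavior of all information types at once is the approach of Bayesian learning in games (Jordan, 1991).
- The trade-off between regret and estimation error is that of Foster, Kakade, Qian and Rakhlin (2021). Foster, Foster, Golowich and Rakhlin (2023) reduce the centralized multi-agent problem to single-agent ones under a convexity assumption.
- Lemma 5.1 adapts version-space averaging (Foster, Han, Qian and Rakhlin, 2024). Goldberg and Roth (2016) use halving to find equilibria with centralized queries.
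- Lemma 5.4 is a standard decoupling argument based on coverability (Xie et al., 2023).
- Our cuts use region growing (Awerbuch and Peleg, 1990; Seymour, 1995). Their purpose resembles list replicability (Dixon et al., 2023).

The main new ingredient is a potential function that limits the uncertainty that privately informed learners create for one another (Lemma 4.2).

## 3 ASSUMPTIONS & NOTATIONS

We work in a model that contains Markov games. Player $i$ has a compact convex strategy set $X_i$ in a Euclidean space, a finite observation set $O_i$, and a payoff function $f_i:O_i\to[0,H]$.

A *game* $G$ assigns to each profile $x$ a law $P_i^G(x)$ on $O_i$, continuously in $x$. The value $V_i^G(x)$ is the mean of $f_i$ under this law, and $\operatorname{Gap}_i^G$ is defined as in (1). The strategy $x_i^t$ is a function of $o_i^1,\dots,o_i^{t-1}$. Given all earlier episodes, $o_i^t$ has law $P_i^G(x^t)$. We use two forms of the model.

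- **Markov form.** $G$ is a Markov game, $X_i$ is the set of Markov policies, and $\Sigma_i$ is the set of deterministic ones. The player uses a private coin to replace each reward by a bit with the same mean. Her observation lists the states, her actions and her reward bits.
- **Mixed form.** $X_i$ is the set of distributions on a finite set $\Sigma_i$ of pure strategies. The player privately draws $\sigma\sim x_i$. She observes $\sigma$ and a signal whose law depends on $G$, $\sigma$ and $x_{-i}$.

**Assumption 3.1 [Common Candidates].** The players know $T$, a confidence level $\delta\in(0,1)$, their own indices, and a common finite set $\Theta$ of games of the same form as $G$. Some $\theta^*\in\Theta$ satisfies
$$
P_i^{\theta^*}(x)(o)\ge \exp(-1/T)\,P_i^G(x)(o)\quad\text{for all } i,x,o. \tag{2}
$$

Write $N=|\Theta|$ and $L=\max\{1,\ln N\}$. For tabular Markov games, a single grid $\Theta$ works for every $G$ (Lemma A.2), so the assumption requires no knowledge of rewards or transitions. Appendix A.2 removes the need for indices.

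The Hellinger distance $D$ is given by
$$D^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}=\tfrac12\sum_o\big(\sqrt{P(o)}-\sqrt{Q(o)}\big)^2 .$$
It is a metric bounded by $1$ and does not increase under marginalization. Its square is convex in each argument, and $\mathrm{TV}\le\sqrt2\,D$.

An *environment* for player $i$ is a pair $(\theta,y)$ with $\theta\in\Theta$ and $y\in X_{-i}$. Given environments $(\theta_k,y_k)_{k\le m}$ and a probability vector $\nu$ on $[m]$, put
$$
g_k(x_i)=\operatorname{Gap}_i^{\theta_k}(x_i,y_k),\qquad
\Delta_k(x_i)=\sum_{l}\nu_l\,D^2\big(P_i^{\theta_k}(x_i,y_k),P_i^{\theta_l}(x_i,y_l)\big).
$$

**Definition 3.2 [Responder].** Player $i$ has an $(\varepsilon,\gamma)$-*responder* if, for all $m$, $\nu$ and $\theta_1,\dots,\theta_m$, there is a continuous map $F:X_{-i}^m\to X_i$ such that $x_i=F(y_1,\dots,y_m)$ always satisfies
$$
g_k(x_i)\le\varepsilon+\gamma\Delta_k(x_i)\quad\text{for every }k.
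$$

In each listed environment, the response is therefore either nearly optimal or informative about which environment the player faces.

**Definition 3.3 [Single-Agent Coefficient].** For $\beta>0$, let
$$
\operatorname{dec}_i(\beta)=\sup\ \min_{\xi}\ \max_k\ \mathbb E_{\sigma\sim\xi}\big[g_k(\sigma)-\beta\Delta_k(\sigma)\big].
$$
The supremum is over finite weighted lists of environments, and $\xi$ ranges over distributions on $\Sigma_i$.

This is the Decision-Estimation Coefficient with a randomized reference model (Foster, Kakade, Qian and Rakhlin, 2021), restricted to finite lists. It concerns one learner facing fixed opponents.

## 4 ALGORITHM OVERVIEW

Suppose first that everyone's behavior were a deterministic function of the game. Each player would then have only $N$ hypotheses to distinguish. In reality behavior depends on private noise, and each reaction to noise gives the other players something new to learn. PACT keeps this feedback under control: with high probability, play follows one of at most $N^2$ courses, all of which can be listed in advance.

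The list is stored in a *table*, which consists of:

- a finite set $\Omega$ of *scenarios*, with positive weights $w(\omega)$ summing to $1$;
- for each scenario, a game $\theta(\omega)\in\Theta$ and a record $x^1(\omega),x^2(\omega),\dots$ of past profiles;
- for each player $i$, a partition of $\Omega$ into *cells*, where $C_i(\omega)$ is the cell containing $\omega$.

Initially $\Omega=\Theta$, the weights are uniform, and each partition has one cell.

**The table never depends on observed data.** Every choice in its construction follows a fixed convention, so all players compute the same table. Player $i$ uses her data only to decide which of her cells she *holds*.

Each episode has three phases. Phase 1 assigns a strategy to every cell. In Phase 2 the players act and privately estimate the scenario. Phase 3 splits cells that have become too wide.

**Theorem 4.1 (Simplified).** *In every finite episodic Markov game, with probability at least $1-\delta$, PACT has Nash regret $\tilde O\big(\mathrm{poly}(n,H,S,A)\sqrt T\big)$.*

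### 4.1 Phase 1: Planning for All Cells

Suppose every player has an $(\varepsilon,\gamma)$-responder. A choice of one strategy $x_{i,C}$ for each player $i$ and each of her cells $C$ defines a profile $x(\omega)=(x_{i,C_i(\omega)})_i$ in every scenario.

Let $F_{i,C}$ be the responder for the games $(\theta(\omega))_{\omega\in C}$ with weights $w(\omega)/w(C)$. We require
$$
x_{i,C}=F_{i,C}\big((x_{-i}(\omega))_{\omega\in C}\big)\quad\text{for all } i,C. \tag{3}
$$
The right side is a continuous self-map of a finite product of compact convex sets. Brouwer's theorem therefore gives a solution.

In episode $t$, append $x^t(\omega)=x(\omega)$ to each record and write $P_{i,t}^\omega=P_i^{\theta(\omega)}(x^t(\omega))$. By Definition 3.2,
$$
\operatorname{Gap}_i^{\theta(\omega)}(x^t(\omega))\le\varepsilon+\gamma\operatorname{err}_{i,t}(\omega),\qquad
\operatorname{err}_{i,t}(\omega)=\sum_{\omega'\in C_i(\omega)}\frac{w(\omega')}{w(C_i(\omega))}D^2(P_{i,t}^\omega,P_{i,t}^{\omega'}). \tag{4}
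$$

### 4.2 Phase 2: Play and Private Estimation

Player $i$ plays the strategy of the cell she holds and observes $o_i^t$. She then picks a scenario $\hat\omega_i\in\Omega$ maximizing the likelihood $\prod_{s\le t}P_{i,s}^\omega(o_i^s)$.

Her accuracy is measured in the pseudometric
$$
\operatorname{dist}_{i,t}(\omega,\omega')=\Big(\sum_{s\le t}D^2(P_{i,s}^\omega,P_{i,s}^{\omega'})\Big)^{1/2},
$$
which is determined by the table. The confidence radius is $r=2\sqrt{2L+\ln(n/\delta)+1}$.

### 4.3 Phase 3: Splitting Wide Cells

Set $\alpha=1/(2n)$ and $J=\lceil24n\ln(33nL)\rceil$. Define the *potential* of a scenario by
$$
\varphi(\omega)=\frac1{w(\omega)}\prod_{j=1}^n w(C_j(\omega))^{\alpha},
$$
and extend it to sets by summation. While some cell $C$ of some player $i$ has $\operatorname{dist}_{i,t}$-diameter greater than $4Jr$, split it as follows.

1. Take two members of $C$ at distance greater than $4Jr$. Their balls of radius $2Jr$ in $C$ are disjoint. Let $c$ be the center of one whose weight is at most $w(C)/2$. Put $B_k=\{\omega\in C:\operatorname{dist}_{i,t}(c,\omega)\le2kr\}$.
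2. On subsets of $C$, let $\bar w=w/w(C)$, $\bar\varphi=\varphi/\varphi(C)$ and $\mu=\bar\varphi+\alpha\bar w$. Choose the least $k\in\{0,\dots,J-1\}$ with
$$
\eta\,\mu(B_{k+1})\le\mu(B_k),\qquad\text{where }\eta=\bar w(B_{k+1})^{\alpha/8}. \tag{5}
$$
3. Replace each $\omega$ in the *ring* $B_{k+1}\setminus B_k$ by an inner copy of weight $\frac\eta3w(\omega)$ and an outer copy of weight $(1-\frac\eta3)w(\omega)$. Both inherit its game, its record, and its cells for the other players.
4. Replace $C$ by two cells. The *inner cell* consists of $B_k$ and the inner copies. The *outer cell* consists of $C\setminus B_{k+1}$ and the outer copies.

If player $i$ holds $C$, she moves to the inner cell when $\operatorname{dist}_{i,t}(c,\hat\omega_i)\le(2k+1)r$, and to the outer cell otherwise. Copying a scenario does not change its distances, so this test remains well defined if $\hat\omega_i$ has been copied. The ring contains the scenarios in which noise could send her either way, and the table provides for both outcomes.

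**Lemma 4.2.** *An index satisfying (5) always exists, and Phase 3 terminates. At all times $\varphi(\Omega)\le N^2$, $|\Omega|\le N^2$, and every weight is at least $N^{-4}$.*

**Algorithm 1: PACT (player $i$)**

> Initialize the table and hold the only cell. For $t=1,\dots,T$:
> 1. Solve (3) and extend the records.
> 2. Play the strategy of the cell held, observe $o_i^t$, and compute $\hat\omega_i$.
> 3. Carry out all splits of Phase 3, for all players. Whenever the cell held is split, use $\hat\omega_i$ to choose between its two parts.

Let $\Omega_{\rm fin}$ be the set of scenarios after episode $T$.

**Lemma 4.3.** *With probability at least $1-\delta$, some $\omega^*\in\Omega_{\rm fin}$ has $\theta(\omega^*)=\theta^*$ and $x^t(\omega^*)=x^t$ for every $t\le T$.*

## 5 REGRET ANALYSIS

All proofs are in Appendix A.1. A final scenario has one ancestor at each earlier stage, and we define its errors through those ancestors. Since cells stay narrow and no weight becomes too small, the total error is bounded independently of the number of episodes.

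**Lemma 5.1.** *For every player $i$ and every $\omega\in\Omega_{\rm fin}$,*
$$
\sum_{t\le T}\operatorname{err}_{i,t}(\omega)\le\Gamma:=3(4L+1)(16J^2r^2+1)=O\big(n^2L\,(L+\ln(n/\delta))\ln^2(33nL)\big).
$$

**Theorem 5.2 (Reduction).** *Under Assumption 3.1, suppose every player has an $(\varepsilon,\gamma)$-responder. With probability at least $1-\delta$, PACT satisfies*
$$\mathcal R_T\le\varepsilon T+n\gamma\Gamma+2H.$$

It remains to construct responders. The Markov form needs extra care. Definition 3.3 supplies a mixture of policies, and such a mixture is not a Markov policy. A player who used one would no longer present her opponents with a Markov decision process (MDP).

**Lemma 5.3.** *Let $\beta>0$.*

*(a) In the mixed form, player $i$ has a $(\operatorname{dec}_i(\beta)+\lambda,\ \beta)$-responder for every $\lambda>0$.*

*(b) In the Markov form, player $i$ has a $(\operatorname{dec}_i(\beta)+9H^2/\beta,\ 12000H^2\beta)$-responder.*

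For an MDP $p$ and a policy $\sigma$, let $q_p^\sigma(s,a)$ be the probability of visiting the state-action pair $(s,a)$. The *coverability* of $p$ is $\sum_{s,a}\max_\sigma q_p^\sigma(s,a)$, summed over all steps.

**Lemma 5.4.** *If every environment of player $i$ is an $H$-step MDP of coverability at most $U$, then $\operatorname{dec}_i(\beta)\le8H^3U/\beta$.*

Below, $\tilde O$ hides logarithms of the displayed parameters and of $1/\delta$.

**Theorem 5.5 (Regret Bound for PACT).** *Under Assumption 3.1, suppose $\operatorname{dec}_i(\beta)\le\kappa_0/\beta$ for some $\kappa_0>0$ and all $i,\beta$. Put $\kappa=2\kappa_0$ in the mixed form and $\kappa=12000H^2(\kappa_0+9H^2)$ in the Markov form. With probability at least $1-\delta$, PACT with $\gamma=\sqrt{\kappa T/(n\Gamma)}$ satisfies*
$$
\mathcal R_T\le2\sqrt{n\kappa\Gamma T}+2H=\tilde O\big(n^{3/2}L\sqrt{\kappa T}\big)+2H .
$$
*In particular:*

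*(a) In every tabular general-sum Markov game,*
$$\mathcal R_T=\tilde O\big(n^{3/2}H^4S^{3/2}(S+n)A\sqrt{KT}\big).$$

*(b) Suppose $G$ lies in a known class of $N$ Markov games whose transition matrices have rank at most $d$ at every step. Then*
$$\mathcal R_T=\tilde O\big(n^{3/2}H^3L\sqrt{dKT}\big).$$

*(c) Suppose $G$ is an extensive-form game with perfect recall on a known tree of $Z$ nodes, with unknown chance probabilities and unknown random payoffs in $[0,1]$. Each player sees only her own information sets, actions and payoff. Then $\mathcal R_T=\tilde O(n^{5/2}Z^3\sqrt T)$.*

By Markov's inequality, all but an $\mathcal R_T/(\epsilon T)$ fraction of the profiles played are $\epsilon$-Nash equilibria.

The exponent of $T$ cannot be improved. Take $H=1$ and let the reward of player 1 depend only on her own action. Then $\mathcal R_T$ is at least her regret in a $K$-armed bandit. Its worst-case expectation is $\Omega(\sqrt{KT})$ for $T\ge K\ge2$ (Auer et al., 2002).

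## 6 CONCLUSION

Players who observe only their own trajectories can achieve $\tilde O(\sqrt T)$ Nash regret in every finite episodic Markov game, without communication or shared randomness. For general classes, it suffices that each player's single-agent coefficient is of order $1/\beta$.

The result has limits. PACT computes fixed points over an exponentially large table, and a polynomial-time version should not be expected because finding Nash equilibria is PPAD-hard (Chen et al., 2009). Exponential dependence on $n$ in part (a) is unavoidable even with central control (Rubinstein, 2016), but we do not claim that our polynomial is optimal. In particular, our bound grows like $L$, while centralized estimation gives $\sqrt L$. Finally, the guarantee is cumulative and assumes that all players follow the rule. It does not cover every individual episode.

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
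- Awerbuch, Peleg (1990). Sparse partitions. *FOCS*.
- Cai, Luo, Wei, Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.
- Chen, Deng, Teng (2009). Settling the complexity of computing two-player Nash equilibria. *J. ACM*.
- Daskalakis, Golowich, Zhang (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
- Dixon, Pavan, Vander Woude, Vinodchandran (2023). List and certificate complexities in replicable learning. *NeurIPS*.
- Dong, Wang, Yu (2024). Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*.
- Etesami (2026). High-probability Nash regret for decentralized learning in Markov α-potential games. arXiv:2609.14959.
- Fiegel, Ménard, Kozuno, Valko, Perchet (2025). The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*.
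- Foster, Foster, Golowich, Rakhlin (2023). On the complexity of multi-agent decision making: from learning in games to partial monitoring. arXiv:2305.00684.
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation: an information-theoretic framework. *NeurIPS*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Young (2006). Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*.
- Germano, Lugosi (2007). Global Nash convergence of Foster and Young's regret testing. *Games Econ. Behav.*
- Goldberg, Roth (2016). Bounds for the query complexity of approximate equilibria. *ACM Trans. Econ. Comput.*
- Jin, Liu, Wang, Yu (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Jordan (1991). Bayesian learning in normal form games. *Games Econ. Behav.*
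- Liu, Yu, Bai, Jin (2021). A sharp analysis of model-based reinforcement learning with self-play. *ICML*.
- Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Seymour (1995). Packing directed circuits fractionally. *Combinatorica*.
- Shapley (1953). Stochastic games. *PNAS*.
- Song, Mei, Bai (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.

# Supplementary Materials

## A TECHNICAL APPENDICES

### A.1 Theorems and proofs

**Proof of Lemma 4.2.** Since $w(C_j(\omega))\ge w(\omega)$ and $n\alpha=\frac12$, we have $\varphi(\omega)\ge w(\omega)^{-1/2}\ge1$. Hence $\varphi(\Omega)\le N^2$ implies the other two bounds. Initially $\varphi(\Omega)=N^2$. We assume the bound before a split, and show that the split is possible and does not increase $\varphi(\Omega)$.

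*Existence of the index.* Put $\rho=\alpha/8=1/(16n)$ and $z_k=\ln(\alpha/\mu(B_k))$. Since $\alpha\bar w\le\mu\le1+\alpha$,
$$
z_k\le\ln\frac1{\bar w(B_k)},\qquad z_0\le\ln\frac1{w(c)}\le4L,\qquad z_J\ge-\ln(2n+1).
$$
Suppose (5) fails for every $k<J$. As $\bar w(B_J)\le\frac12$, this gives
$$
z_k-z_{k+1}>\rho\ln\frac1{\bar w(B_{k+1})}\ge\rho\max\{\ln2,\ z_{k+1}\}.
$$
Decrease $k$ starting from $J$. After $J_1=\lceil(1+\ln(2n+1))/(\rho\ln2)\rceil$ steps we have $z_k\ge1$. Each later step multiplies $z_k$ by more than $1+\rho\ge2^\rho$. After another $J_2=\lceil\ln(4L)/(\rho\ln2)\rceil$ steps we therefore have $z_k>4L$. These steps are available because
$$J_1+J_2\le2+23.1\,n\ln(33nL)\le J.$$
It follows that $z_0>4L$, a contradiction.

*Change of potential.* Let $I=B_k$ and let $W$ be the ring. A split preserves the weight of every cell other than $C$, including all cells of the other players. Thus potentials outside $C$ do not change.

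The inner cell has weight at most $w(B_{k+1})$, and the outer cell has weight at most $w(C)-w(I)$. Put $\zeta=1-\alpha\bar w(I)$, so that $(1-\bar w(I))^\alpha\le\zeta\le1$. The split multiplies potentials by at most:

- $\eta^8$ on $I$;
- $3\eta^7$ for an inner copy;
- $\zeta/(1-\eta/3)\le\zeta+\eta/2$ for an outer copy;
- $\zeta$ on $C\setminus B_{k+1}$.

The change in total potential, divided by $\varphi(C)$, is therefore at most
$$
-(1-\eta^8)\bar\varphi(I)-\alpha\bar w(I)\big(1-\bar\varphi(I)\big)+\big(3\eta^7+\tfrac\eta2\big)\bar\varphi(W). \tag{6}
$$
From $\bar w(B_{k+1})\le\frac12$ we get $\alpha\bar w(I)\le\alpha/2\le1-2^{-\alpha}\le1-\eta^8$. Hence
$$
\alpha\bar w(I)(1-\bar\varphi(I))\ \ge\ \tfrac\alpha2\bar w(I)(1-\bar\varphi(I))\ \ge\ \tfrac\alpha2\bar w(I)-\tfrac12(1-\eta^8)\bar\varphi(I).
$$
So the first two terms of (6) sum to at most $-\frac12(1-\eta^8)\mu(I)$. By (5), $\bar\varphi(W)\le\mu(W)\le\frac{1-\eta}\eta\mu(I)$. Thus (6) is at most
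$$
(1-\eta)\,\mu(I)\Big[3\eta^6+\tfrac12-\tfrac12\big(1+\eta+\dots+\eta^7\big)\Big].
$$
This is nonpositive because $\eta+\dots+\eta^6\ge6\eta^6$.

*Termination.* Each new cell contains one of the two distant scenarios from step 1, so both are nonempty. Every split therefore increases the number of cells, which is at most $nN^2$. ∎

**Proof of Lemma 4.3.** Let $Q_{i,t}=P_i^G(x^t)$ be the actual conditional law of $o_i^t$. For $\omega\in\Omega_{\rm fin}$ put
$$
M_{i,t}^\omega=\prod_{s\le t}\sqrt{\frac{P_{i,s}^\omega(o_i^s)}{Q_{i,s}(o_i^s)}}\ \exp\big(D^2(P_{i,s}^\omega,Q_{i,s})\big).
$$
The table is deterministic, and $Q_{i,s}$ is determined by earlier episodes. Each factor thus has conditional mean $(1-D^2)\exp(D^2)\le1$, so $M_{i,t}^\omega$ is a nonnegative supermartingale.

Let $\mathcal E_{\rm good}$ be the event that $M_{i,t}^\omega\le nN^2/\delta$ for all $i,t,\omega$. By Ville's inequality and $|\Omega_{\rm fin}|\le N^2$, it has probability at least $1-\delta$. The same bound then holds for every scenario present in episode $t$, since each has a final descendant that extends its record.

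Call a current scenario *correct* if its game is $\theta^*$, its record is the actual play so far, and it lies in the cell held by each player. Initially $\theta^*$ is correct. We show that on $\mathcal E_{\rm good}$ a correct scenario always exists.

If $\omega$ is correct at the start of episode $t$, then $x^t=x^t(\omega)$. So $\omega$ remains correct through Phases 1 and 2. By (2), its likelihood for player $i$ is at least $\exp(-1)\prod_{s\le t}Q_{i,s}(o_i^s)$. The same holds for the maximizer $\hat\omega_i$. For both $\omega'\in\{\omega,\hat\omega_i\}$, the good event gives
$$
\sum_{s\le t}D^2(P_{i,s}^{\omega'},Q_{i,s})\le\ln(nN^2/\delta)+\tfrac12\le r^2/4 .
$$
By the triangle inequality, $\operatorname{dist}_{i,t}(\omega,\hat\omega_i)\le r$. This remains true for all copies of $\omega$.

Now consider a split of a cell $C$ of player $i$. If $\omega\notin C$, she does not hold $C$, and $\omega$ stays correct. Otherwise there are three cases.

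- If $\omega\in B_k$, then $\operatorname{dist}_{i,t}(c,\hat\omega_i)\le(2k+1)r$. She chooses the inner cell, which contains $\omega$.
- If $\omega\notin B_{k+1}$, then $\operatorname{dist}_{i,t}(c,\hat\omega_i)>(2k+1)r$. She chooses the outer cell, which contains $\omega$.
- If $\omega$ is in the ring, the cell she chooses contains a copy of $\omega$, and that copy is correct.

Induction over splits and episodes gives $\omega^*$. ∎

**Proof of Lemma 5.1.** Identify each scenario with the set of its final descendants. This preserves weights and recorded profiles. The cells of player $i$ containing $\omega$ at the start of successive episodes become nested subsets $C^1\supseteq C^2\supseteq\cdots$ of $\Omega_{\rm fin}$.

For $\omega'\in C^t$, Phase 3 of the preceding episode ensures $\operatorname{dist}_{i,t-1}(\omega,\omega')\le4Jr$. For $t=1$ this distance is zero. Applying the bound to the last $t$ with $\omega'\in C^t$ gives
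$$
\sum_{t:\ \omega'\in C^t}D^2(P_{i,t}^\omega,P_{i,t}^{\omega'})\le16J^2r^2+1 .
$$
By Lemma 4.2, $\exp(-4L)\le w(C^t)\le1$. Group the episodes by the integer $j$ for which $\exp(-j-1)<w(C^t)\le\exp(-j)$. There are at most $4L+1$ groups. If $t_0$ is the first episode of group $j$, the errors in that group sum to at most
$$
\exp(j+1)\sum_{\omega'\in C^{t_0}}w(\omega')\,(16J^2r^2+1)\le3(16J^2r^2+1).
$$
Summing over the groups proves the lemma. ∎

**Proof of Theorem 5.2.** By (2), $\mathrm{TV}(P_i^G(x),P_i^{\theta^*}(x))\le1/T$ for every $x$. Gaps in $G$ and $\theta^*$ therefore differ by at most $2H/T$. For the scenario $\omega^*$ of Lemma 4.3, inequality (4) gives
$$
\max_i\operatorname{Gap}_i^G(x^t)\le\frac{2H}T+\varepsilon+\gamma\sum_i\operatorname{err}_{i,t}(\omega^*).
$$
Sum over $t$ and apply Lemma 5.1. ∎

The remaining proofs concern a single player. An MDP is a kernel $p(b,s'\mid s,a)$ for the reward bit and the next state. For a Markov policy $\sigma$, write $P_p^\sigma$ for the trajectory law and $V_p(\sigma)$ for the value. For a function $v$ of state-action pairs, write
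$$\langle v\rangle_p^\sigma=\sum_{s,a}q_p^\sigma(s,a)v(s,a).$$
We regard $D^2(p,p')$ and $\mathrm{TV}(p,p')$ as functions of $(s,a)$.

The next inequalities are known; see Foster, Kakade, Qian and Rakhlin (2021) and, for (i), Foster, Han, Qian and Rakhlin (2024). We include short proofs.

**Lemma A.1.** *For MDPs $p,p'$ and a Markov policy $\sigma$:*

*(i) $D^2(P_p^\sigma,P_{p'}^\sigma)\le8\langle D^2(p,p')\rangle_p^\sigma$.*

*(ii) $\langle D^2(p,p')\rangle_p^\sigma\le4H\,D^2(P_p^\sigma,P_{p'}^\sigma)$.*

*(iii) If $0\le v\le1$, then $\langle v\rangle_{p'}^\sigma\le2\langle v\rangle_p^\sigma+4H\,D^2(P_p^\sigma,P_{p'}^\sigma)$.*

*Proof.* (i) Reveal the trajectory one draw at a time. At a given history, let $P,Q$ be the two laws of the next draw and let $\tau=D(P,Q)$. Let $u_0$ be the squared distance between the two laws of the whole remainder. Let $u(z)$ be the same quantity after the draw $z$, and let $\bar u$ and $\varsigma^2$ be its mean and variance under $P$. By Cauchy–Schwarz,
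$$
u_0=\tau^2+\sum_z\sqrt{PQ}\,u\le\tau^2+\bar u+\sum_z\sqrt P(\sqrt Q-\sqrt P)(u-\bar u)\le\bar u+\tau^2+\sqrt2\,\tau\varsigma .
$$
The function $u+u^2$ is increasing and $3$-Lipschitz on $[0,1]$. Also $3\sqrt2\,\tau\varsigma\le\varsigma^2+\frac92\tau^2$. Hence
$$u_0+u_0^2\le\bar u+\bar u^2+\varsigma^2+8\tau^2=\mathbb E_P[u+u^2]+8\tau^2 .$$
Iterate along the trajectory. Action draws have $\tau=0$, and $u=0$ at the end.

(ii) Let $q,q'$ be the two laws of the state-action pair at one step. The triangle inequality and marginalization give
$$
\big(\mathbb E_qD^2(p,p')\big)^{1/2}=D(q\otimes p,q\otimes p')\le D(q\otimes p,q'\otimes p')+D(q',q)\le2D(P_p^\sigma,P_{p'}^\sigma).
$$
Square and sum over the steps.

(iii) Multiply the pointwise inequality $Q\le2P+2(\sqrt Q-\sqrt P)^2$ for the two trajectory laws by $\sum_hv(s_h,a_h)\in[0,H]$, and sum. ∎

**Proof of Lemma 5.3.** (a) The player observes her own pure strategy, so $g_k$ and $\Delta_k$ are affine in $x_i$. The function
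$$\max_k\big[g_k(x_i)-\beta\Delta_k(x_i)\big]+\lambda\|x_i\|_2^2$$
is strictly convex in $x_i$ and jointly continuous in $(x_i,y_1,\dots,y_m)$. Its minimum is at most $\operatorname{dec}_i(\beta)+\lambda$. By Berge's maximum theorem, its unique minimizer is continuous in $(y_1,\dots,y_m)$. This minimizer is the responder.

(b) The environment $(\theta_k,y_k)$ is an MDP $p_k$ that depends continuously on $y_k$. Let $V_k^*$ be its optimal value, and define
$$
\bar p=\sum_l\nu_lp_l,\qquad c_k=\sum_l\nu_lD^2(p_k,p_l),\qquad\Lambda_k(\sigma)=\langle c_k\rangle_{\bar p}^\sigma .
$$
The quantity $\Lambda_k$ is linear in the occupancy measure $q_{\bar p}^\sigma$. We first show that it is comparable to $\Delta_k$.

*Step 1: comparison.* Fix a Markov policy and omit it from the notation. Convexity gives $D^2(p_k,\bar p)\le c_k$. The triangle inequality then gives $\sum_l\nu_lD^2(\bar p,p_l)\le4c_k$. By Lemma A.1(i), applied under $\bar p$,
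$$
D^2(P_{\bar p},P_{p_k})\le8\Lambda_k,\qquad\sum_l\nu_lD^2(P_{\bar p},P_{p_l})\le32\Lambda_k .
$$
Consequently
$$
\Delta_k\le80\Lambda_k,\qquad|V_{p_k}-V_{\bar p}|\le4H\sqrt{\Lambda_k}\le\beta\Lambda_k+4H^2/\beta. \tag{7}
$$
In the other direction, apply parts (iii), (i) and (ii) of Lemma A.1 under $p_k$:
$$
\Lambda_k\le2\langle c_k\rangle_{p_k}+4HD^2(P_{p_k},P_{\bar p})\le34H\langle c_k\rangle_{p_k}\le136H^2\Delta_k. \tag{8}
$$

*Step 2: a good Markov policy exists.* Let $\bar b(s,a)$ be the mean reward under $\bar p$. Define the convex function
$$
\Psi(q)=\max_k\Big[V_k^*-\sum_{s,a}q(s,a)\big(\bar b(s,a)+81\beta c_k(s,a)\big)\Big].
$$
Then $\Psi(q_{\bar p}^\sigma)=\max_k[V_k^*-V_{\bar p}(\sigma)-81\beta\Lambda_k(\sigma)]$.

Take a minimizing $\xi$ from Definition 3.3 for the present list. By (7), for every $k$,
$$
\mathbb E_{\sigma\sim\xi}\big[V_k^*-V_{\bar p}(\sigma)-81\beta\Lambda_k(\sigma)\big]\le\operatorname{dec}_i(\beta)+4H^2/\beta .
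$$
The occupancy measures of Markov policies in a fixed MDP form a convex polytope. So $\mathbb E_{\sigma\sim\xi}\,q_{\bar p}^\sigma$ is the occupancy measure of a Markov policy, and
$$\min_\sigma\Psi(q_{\bar p}^\sigma)\le\operatorname{dec}_i(\beta)+4H^2/\beta.$$

*Step 3: a continuous choice.* Let $p^\lambda$ be $(1-\lambda)\bar p$ plus $\lambda$ times the uniform kernel. Let $\pi$ minimize
$$\Psi(q_{p^\lambda}^\sigma)+\lambda\|q_{p^\lambda}^\sigma\|_2^2$$
over Markov policies $\sigma$. Strict convexity makes the minimizing occupancy measure unique. Every state has positive probability under $p^\lambda$, so this measure determines $\pi$. The objective is jointly continuous in $\sigma$ and $p_1,\dots,p_m$. By Berge's theorem, $\pi$ is continuous in $(y_1,\dots,y_m)$.

Coupling the two MDPs gives $\|q_{p^\lambda}^\sigma-q_{\bar p}^\sigma\|_1\le2\lambda H^2$. The objective thus differs from $\Psi(q_{\bar p}^\sigma)$ by at most $2\lambda H^2(1+81\beta)+\lambda H$. Fix $\lambda\in(0,1)$ so that this is at most $H^2/(2\beta)$. Then $\Psi(q_{\bar p}^\pi)\le\operatorname{dec}_i(\beta)+5H^2/\beta$. By (7) and (8), for every $k$,
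$$
g_k(\pi)\le\operatorname{dec}_i(\beta)+\frac{9H^2}\beta+82\beta\Lambda_k(\pi)\le\operatorname{dec}_i(\beta)+\frac{9H^2}\beta+12000H^2\beta\,\Delta_k(\pi).\qquad∎
$$

**Proof of Lemma 5.4.** Fix MDPs $p_1,\dots,p_m$, weights $\nu$, and deterministic optimal policies $\pi_1,\dots,\pi_m$. By the minimax theorem, it suffices to find a good $\xi$ for each prior on the index $k$. We play $\pi_j$, where $j$ is an independent draw from that prior.

Fix $l$, and put
$$q_k=q_{p_l}^{\pi_k},\qquad q=\mathbb E_kq_k,\qquad v_k=\mathrm{TV}(p_k,p_l),\qquad Y_l=\mathbb E_{k,j}D^2(P_{p_k}^{\pi_j},P_{p_l}^{\pi_j}).$$
Telescoping the Bellman equations gives $|V_{p_k}(\sigma)-V_{p_l}(\sigma)|\le H\langle v_k\rangle_{p_l}^\sigma$. Since $j$ and $k$ have the same law,
$$
\mathbb E_{k,j}\,g_k(\pi_j)=\mathbb E_k\big[V_{p_k}(\pi_k)-V_{p_l}(\pi_k)\big]+\mathbb E_{k,j}\big[V_{p_l}(\pi_j)-V_{p_k}(\pi_j)\big]\le H\,\mathbb E_k\sum_{s,a}(q_k+q)v_k .
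$$
We may restrict the sums to pairs with $q>0$. Three bounds now apply:

- $\mathbb E_k\sum q\,v_k^2\le8HY_l$, by Lemma A.1(ii);
- $\mathbb E_k\sum q_k^2/q\le\sum\max_\sigma q_{p_l}^\sigma\le U$;
- $\sum q\le U$.

Cauchy–Schwarz yields
$$
\mathbb E_{k,j}\,g_k(\pi_j)\le2\sqrt{8H^3UY_l}\le8H^3U/\beta+\beta Y_l .
$$
Average over $l\sim\nu$ and use $\sum_l\nu_lY_l=\mathbb E_{k,j}\Delta_k(\pi_j)$. ∎

**Lemma A.2.** *For given state and action sets, there is a set $\Theta$ of Markov games that satisfies (2) for every Markov game $G$ and has $\ln|\Theta|\le HSA(S+2n)\ln(4HST+1)$.*

*Proof.* For a distribution $p$ on $k$ outcomes and an integer $M$, let $\tilde p(z)$ be proportional to $\lfloor Mp(z)\rfloor+1$. Then
$$\tilde p\ge\frac M{M+k}\,p\ge\exp(-k/M)\,p,$$
and at most $(M+1)^k$ distributions arise in this way.

Apply this rounding with $M=2HT\max\{S,2\}$ to every transition law and every reward-bit law. The probability of an observation is a sum, over the opponents' actions, of products of policy probabilities and $2H$ rounded factors. Each rounded factor is at least $\exp(-1/(2HT))$ times its original value, which proves (2). Counting the rounded laws gives the bound on $|\Theta|$. ∎

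**Proof of Theorem 5.5.** By Lemma 5.3, with $\lambda=\kappa_0/\beta$ in part (a), every player has a $(\kappa/\gamma,\gamma)$-responder for every $\gamma>0$. Substituting the stated $\gamma$ into Theorem 5.2 proves the general bound.

(a) Use the set $\Theta$ of Lemma A.2. Every environment is an MDP with at most $HSK$ state-action pairs, so its coverability is at most $HSK$. Lemma 5.4 gives $\kappa=O(H^6SK)$.

(b) Let $\Theta$ be the given class. In each transition matrix, choose a maximum-volume basis among the rows. By Cramer's rule, every row is a combination of these at most $d$ rows with coefficients in $[-1,1]$. Every row is therefore bounded entrywise by their sum, which has total mass at most $d$.

Under any profile, the law of the next state is a mixture of rows, so it obeys the same bound. Coverability is thus at most $HdK$, and $\kappa=O(H^6dK)$.

(c) Use the mixed form, and replace each payoff by a bit with the same mean. Round the chance laws and payoff-bit laws as in Lemma A.2, with $M=(Z+2)T$. The chance laws along one path, together with one payoff bit, have at most $Z+2$ outcomes in total. Hence (2) holds, with $L=\tilde O(nZ)$.

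Fix an environment of player $i$. By perfect recall, an information set determines her earlier information sets and actions. Her own strategy therefore contributes the same factor to the probability of reaching each of its nodes. Given the information set and her action, the law of her next information set or final payoff bit does not depend on her strategy.

She thus faces an MDP whose states are her information sets, arranged in steps by the number of her earlier moves. Add one single-action state per step to represent the start of play and the time after its end. This MDP has $O(Z)$ steps and $O(Z)$ state-action pairs. Lemma 5.4 gives $\kappa=O(Z^4)$. ∎

### A.2 Relaxation of Assumption 3.1

Theorem 5.5(a) remains true, with failure probability $2\delta$, when players know neither their indices, nor the number of opponents, nor the opponents' action sets. Besides $T$, $\delta$, the state sets and her own actions, each player needs only common upper bounds $n$, $K$ and $A$.

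Each player privately draws a name uniformly from $\{1,\dots,\lceil n^2/\delta\rceil\}$. Her *role* is her name together with her number of actions. The names are distinct with probability at least $1-\delta$, and we condition on distinct values.

For every set of at most $n$ roles with at most $A$ joint actions, put the games of Lemma A.2 into $\Theta$. This increases $L$ by $O(n\ln(2nK/\delta))$. The algorithm changes in two places:

- The partition and the likelihood maximization of a role use only the scenarios containing that role.
- The product defining $\varphi(\omega)$ runs over the roles present in $\omega$.

That product has at most $n$ factors, each between $w(\omega)^\alpha$ and $1$. Hence $\varphi(\Omega)\le N^2$ initially, and $\varphi(\omega)\ge w(\omega)^{-1/2}$ at all times. Each scenario lies in at most $n$ cells, so the count used for termination is unchanged. The union bound in Lemma 4.3 runs over the actual players. All other steps of the proofs apply as written.
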